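# Sharp Bounds for Convex Optimization with Private and Information-Limited Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer often cannot read subgradients directly. It sends a batch of queries to a proxy oracle and receives one message, which is either private ($\rho$-zCDP) or short ($\Gamma$ bits). We study how many subgradient evaluations are then needed to minimize a Lipschitz convex function in dimension $d$ to accuracy $\alpha$.

For private oracles with $d\ge\alpha^{-2}$ and $\rho\le1$, the answer is $\tilde\Theta(\sqrt d/(\alpha\sqrt\rho))$. The upper bound improves on DP-SGD by a factor of $1/\alpha$, up to logarithms. It disproves a recently stated lower bound according to which DP-SGD is optimal in this model.

For information-limited oracles that describe one exact subgradient of a single loss per message, the answer is $\tilde\Theta(d\min\{\alpha^{-2},d\}/\Gamma)$ for $1\le\Gamma\le d$. In particular, a randomized algorithm that asks arbitrary yes/no questions about subgradients needs $\Omega(d^2/\log d)$ questions to reach accuracy $d^{-1/2}$. This proves a conjectured quadratic dependence on the dimension, up to a logarithm.

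## 1. Introduction

Minimizing a Lipschitz convex function over the unit ball takes $\Theta(\alpha^{-2})$ subgradients in high dimension (Nemirovski and Yudin, 1983). In private and distributed learning, however, the party that computes the subgradients does not pass them on unchanged. Menart and Nikolov (2025) model this party as a *proxy oracle*, of which there are two kinds:

- **Private oracles** send a differentially private message about each batch, as in DP-SGD.
- **Information-limited oracles** send a message of bounded capacity, as in gradient quantization.

For private oracles, DP-SGD uses $O(\sqrt d/(\alpha^2\sqrt\rho))$ subgradients. Menart and Nikolov (2025) state a matching lower bound in sufficiently high dimension. For information-limited oracles, quantized subgradient descent uses $O(d/(\Gamma\alpha^2))$ subgradients. Their lower bound for general optimizers is capped at $d/\log(1/\alpha)$, so for one-bit messages it leaves a gap of about $\alpha^{-2}$. Basu et al. (2023) conjectured that the complexity with arbitrary one-bit messages is quadratic in $d$ at high accuracy.

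Closing these gaps meets two difficulties.

(i) *Noise feeds back into later queries.* A nonsmooth function requires many adaptive steps, so most batches must be small and their messages very noisy. A later, larger batch can correct this noise. By then the noise has already changed which subgradients were computed.

(ii) *The solution has a short description.* It takes only $\tilde O(d)$ bits. Counting the information in the output therefore cannot give a lower bound much larger than $d$.

Our contributions are the following.

- We give a private-oracle algorithm that uses $\tilde O(\alpha^{-2}+\sqrt d/(\alpha\sqrt\rho))$ subgradients (Theorem 1 and Corollary 2). Its oracle is the ordinary Gaussian sum mechanism.
- We prove a matching lower bound for all private oracles when $d\ge\alpha^{-2}$ (Theorem 3).
- We prove lower bounds for information-limited oracles (Theorem 4). With one subgradient per message, they are tight up to logarithms at every accuracy. With arbitrary batches, they are tight up to logarithms for $\alpha\le d^{-3/2}$.
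- We compare these results with existing bounds (Section 5). In particular, the stated $\Omega(\sqrt d/(\alpha^2\sqrt\rho))$ lower bound cannot hold.

## 2. Related Work

The closest work is Menart and Nikolov (2025), whose model we use. None of our proofs depends on their results.

*Private optimization.* Kulkarni et al. (2021) improve on DP-SGD with a private oracle when $d$ is below about $\alpha^{-4}$. The faster methods of Feldman et al. (2020), for smooth losses, and Carmon et al. (2023), in low dimension, are not private-oracle methods.

Our algorithm combines dyadic aggregation (Dwork et al., 2010; Chan et al., 2011; Kairouz et al., 2021) with queries at the running average (Nesterov and Shikhman, 2015; Cutkosky, 2019). Q. Zhang et al. (2022) combined these tools for smooth losses. Momentum resampling comes from Hamiltonian Monte Carlo (Duane et al., 1987), and thermostats with several time scales are used in molecular dynamics (Ceriotti et al., 2009). Our Lemma 5 is a discrete form of the Clausius inequality.

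*Limited information.* Mayekar and Tyagi (2020) and Acharya et al. (2021) prove tight bounds when the underlying subgradients are stochastic. Related bounds hold for interactive mean estimation (Braverman et al., 2016; Duchi and Rogers, 2019). These arguments rely on sampling noise.

For exact subgradients, Basu et al. (2023) obtain $\tilde\Omega(d^{8/7})$ for arbitrary binary questions, using the memory lower bound of Marsden et al. (2022). Quadratic or nearly quadratic bounds are known for particular kinds of feedback:

- bit and inner-product questions in constrained problems (Basu et al., 2025);
- exact function values (Kerger, 2026; H. Zhang et al., 2026).

The last of these works also studies posterior means for a random maximum of linear functions. We handle arbitrary messages through the rectangle property of communication protocols (see Bar-Yossef et al., 2004).

## 3. Setup

*Notation.* Norms are Euclidean and logarithms are natural. We write $[n]=\{1,\dots,n\}$, $h$ for differential entropy, and $I(\cdot\,;\cdot)$ for mutual information. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$, $\log(1/\alpha)$ and $\log(2/\rho)$.

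*Problem formulation.* The goal is to solve

$$
F^*=\min_{x\in\mathcal W}F(x),\qquad F(x)=\frac1n\sum_{i=1}^n\ell_i(x).
$$

A query $(x,i)\in\mathbb R^d\times[n]$ has the true response $(\ell_i(x),\nabla\ell_i(x))$. Here $\nabla\ell_i$ is a fixed measurable selection of subgradients.

In each round, the optimizer chooses a nonempty batch of queries and a randomized channel, using earlier messages and its own randomness. The channel receives the true responses and returns one message. It has no memory of earlier rounds.

The *cost* is the expected sum of the batch sizes. A repeated query is charged each time. The optimizer is *$\alpha$-accurate* if its output $\hat x\in\mathcal W$ satisfies $\mathbb EF(\hat x)-F^*\le\alpha$ on every instance.

*Update rule (Algorithm 1).* The oracle clips each subgradient to the unit ball, sums them, and adds $\mathcal N(0,\sigma_0^2\mathbf I)$ with $\sigma_0^2=2/\rho$. Let $a(x)$ be a measurable subgradient of $\operatorname{dist}(x,\mathcal W)$, which the optimizer computes itself. All Gaussian draws below are independent.

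> **Algorithm 1: Multi-rate momentum**
>
> **Input:** an integer $J\ge0$, a multiple $T$ of $b=2^J$, and a step size $\eta$. Put $\sigma=(J+1)\sigma_0$.
>
> Draw $S_0,p_0,\dots,p_J\sim\mathcal N(0,\sigma^2\mathbf I)$. Set $R_j(0)=p_j+\dots+p_J$ for $0\le j\le J$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $S_t=S_{t-1}+R_0(t-1)$ and $x_t=\eta S_t/t$. Draw $i_t$ uniformly from $[n]$.
> 2. Let $\nu$ be the largest $j\le J$ with $2^j\mid t$. Put $B_t=\{t-2^\nu+1,\dots,t\}$ and $w=\max\{J-\nu,1\}$.
> 3. Send the batch $(x_r,i_r)_{r\in B_t}$ and receive $Y_t$. Put $\hat G_t=Y_t+\sum_{r\in B_t}a(x_r)$.
> 4. Set $R_\nu(t)=R_{\min\{\nu+1,J\}}(t-2^\nu)-w\hat G_t+\mathcal N(0,(\sigma^2-w^2\sigma_0^2)\mathbf I)$.
> 5. For $j=\nu-1,\dots,0$, set $R_j(t)=R_{j+1}(t)+\mathcal N(0,\sigma^2\mathbf I)$.
>
> **Output:** the projection $\hat x$ of $x_T$ onto $\mathcal W$.

## 4. Complexity Analysis of Proxy Oracles

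### 4.1 Assumptions

Assumption 1 is in force throughout. Other Lipschitz constants and radii follow by rescaling.

**Assumption 1.** Each $\ell_i$ is convex and $1$-Lipschitz on $\mathbb R^d$. The set $\mathcal W$ is a nonempty closed convex subset of the unit ball.

**Assumption 2 (private oracle).** Each channel is $\rho$-zCDP. That is, for input lists that differ in one entry, the Rényi divergence of every order $q>1$ between the output laws is at most $\rho q$.

**Assumption 3 (information-limited oracle).** For each channel and every input law, the mutual information between input and output is at most $\Gamma$.

Every $\Gamma$-bit message satisfies Assumption 3. We use two facts from Bun and Steinke (2016):

- Adding $\mathcal N(0,\sigma_0^2\mathbf I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma_0^2)$-zCDP. The oracle of Algorithm 1 has $\Delta=2$, so it satisfies Assumption 2.
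- Under Assumption 2, changing $m$ entries changes the output law by at most $\rho m^2$ in KL divergence.

### 4.2 Upper Bounds

**Theorem 1.** *Let $0<\rho\le1$ and $s^2=2(J+1)^2d/\rho$. Algorithm 1 uses batches of size at most $b$ and has cost $(1+J/2)T$. For a step size depending only on $d,\rho,J,T$,*

$$
\mathbb EF(\hat x)-F^*\le\left(\frac{4(J+1)}{T}+\frac{s^2}{bT}+\frac{8s^2\log(4T)}{T^2}\right)^{1/2}.
$$

*Proof.* The full proof is in Appendix A. The algorithm simulates $J+1$ momenta that all receive the same subgradients. For $j<J$, momentum $j$ is replaced by fresh noise every $2^j$ steps. The error caused by these replacements is proportional to the net kinetic energy they add. All other operations preserve or increase entropy, so this energy is bounded by $\sigma^2$ times the total entropy increase. That increase is only $O(d\log T)$. ∎

**Corollary 2.** *Let $\alpha,\rho\in(0,1]$ and $\Lambda=\log(2d/(\rho\alpha))$. For every batch-size limit $\bar m\in[1,\infty]$, Algorithm 1 can be tuned to be $\alpha$-accurate at cost*

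$$
O\left(\frac{\Lambda^2}{\alpha^2}+\frac{\Lambda^{5/2}\sqrt d}{\alpha\sqrt\rho}+\frac{\Lambda^3d}{\bar m\rho\alpha^2}\right).
$$

Up to logarithms, the first term is the cost without privacy. The second is the price of privacy, and the third is the price of small batches.

For information-limited oracles with integer $1\le\Gamma\le d$, two known methods suffice.

- **Quantized subgradient descent.** The optimizer draws $e_1,\dots,e_\Gamma\sim\mathcal N(0,\mathbf I)$. Given a subgradient $g$, the oracle returns independent signs $\beta_j$ with means $\|g\|\operatorname{sign}\langle g,e_j\rangle$. The estimate $\sqrt{\pi/2}\,\Gamma^{-1}\sum_j\beta_je_j$ is unbiased, with second moment at most $1+\pi d/(2\Gamma)$. Projected SGD therefore costs $O(d/(\Gamma\alpha^2))$.
- **Cutting planes.** For $n=1$, a cutting-plane method needs $\tilde O(d)$ responses, each rounded to $\tilde O(d)$ bits (see Basu et al., 2023). This costs $\tilde O(d^2/\Gamma)$.

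### 4.3 Lower Bounds

Both theorems hold for randomized optimizers, with a single loss ($n=1$) and $\mathcal W$ the unit ball. They assume $d\ge d_0$ and $\alpha\le\alpha_0$, where $d_0$ and $\alpha_0$ are universal positive constants.

**Theorem 3.** *Under Assumption 2, every $\alpha$-accurate optimizer has worst-case cost*

$$
\Omega\left(\sqrt{\frac{d\min\{\alpha^{-2},d\}}{\rho}}\right).
$$

*Proof.* See Appendix B.2. The hard function is the maximum of $K$ random linear functions. The output must carry $\Omega(d/K)$ information about each of them. Under privacy, this requires each to be returned $\Omega(\sqrt{d/(K\rho)})$ times. ∎

**Theorem 4.** *Under Assumption 3, every $\alpha$-accurate optimizer has worst-case cost*

$$
\Omega\left(\frac{d\kappa}{\Gamma+\log\kappa}\right),
$$

*where $\kappa$ is as follows.*

- ***Batches of size one:*** $\kappa=\min\{\alpha^{-2},d\}$.
- ***Arbitrary batches:*** $\kappa=\min\{\alpha^{-2/3},d\}$.

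*Proof.* See Appendices B.3 and B.4. For batches of size one, we reveal the active linear function by a short protocol that keeps the hidden vectors conditionally independent. Their posterior means are then orthogonal in expectation. Learning their sum thus takes $\Omega(d)$ information per vector. For arbitrary batches, we use a finer accuracy, at which the output and the other vectors together nearly identify a hidden vector. ∎

*Key points and limitations.* The private bounds match for $d\ge\alpha^{-2}$ with unrestricted batches. The information-limited bounds match for batches of size one, and for arbitrary batches when $\alpha\le d^{-3/2}$. We do not obtain matching bounds for:

- private oracles with intermediate batch limits, or with $d\ll\alpha^{-2}$;
- information-limited oracles with arbitrary batches and $\alpha\gg d^{-3/2}$.

## 5. Comparison with Existing Bounds

Table 1 summarizes the results.

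| Oracle and regime | Earlier upper bound | Lower bound stated by Menart and Nikolov | Complexity proved here |
|---|---|---|---|
| Private, any batches, $d\ge\alpha^{-2}$ | $\frac{\sqrt d}{\alpha^2\sqrt\rho}$ (†) | $\min\{\frac{\sqrt d}{\alpha^2\sqrt\rho},d\}$ | $\frac{\sqrt d}{\alpha\sqrt\rho}$ |
| $\Gamma$ bits, batch size one, $d\ge\alpha^{-2}$ | $\frac{d}{\Gamma\alpha^2}$ | $\min\{\frac{d}{\Gamma\alpha^2},d\}$ | $\frac{d}{\Gamma\alpha^2}$ |
| $\Gamma$ bits, batch size one, $\alpha\le d^{-1/2}$ | $d^2/\Gamma$ | — | $d^2/\Gamma$ |
| $\Gamma$ bits, any batches, $\alpha\le d^{-3/2}$ | $d^2/\Gamma$ | — | $d^2/\Gamma$ |

**Table 1.** Costs for a single loss, with $\rho\le1$ and $1\le\Gamma\le d$, omitting constants and logarithms. (†) Kulkarni et al. (2021) improve this bound when $d$ is below about $\alpha^{-4}$.

### 5.1 Comparison under Assumption 2

The main theorem in Section 3 of Menart and Nikolov (2025) concerns $d\ge C\alpha^{-2}$ and optimizers that query at most $d/(640\log(1/\alpha))$ distinct points in expectation. It states that their cost is $\Omega(\sqrt d/(\alpha^2\sqrt\rho))$.

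Algorithm 1 obeys their protocol. Each batch is fixed before it is answered, the oracle has no memory, and every repeated evaluation is charged.

Take $\rho=1$ and $d=\lceil\alpha^{-6}\rceil$. Corollary 2 gives cost $\tilde O(\alpha^{-4})$, which also meets the condition on distinct points for small $\alpha$. The stated lower bound is $\Omega(\alpha^{-5})$, so it cannot hold.

Their argument is built on the claim that the output carries $\Omega(d)$ information about each hidden vector, given the others. Our proof of Theorem 3 forces only $\Omega(\alpha^2d)$. Information grows quadratically with the batch size, which accounts for the factor $\alpha$ between the two bounds.

### 5.2 Comparison under Assumption 3

For batches of size one, Theorem 4 removes the cap $d/\log(1/\alpha)$. It is tight up to constants when $d\ge\alpha^{-2}$ and $\log(1/\alpha)\le\Gamma\le d$.

With $\Gamma=1$ and $\alpha=d^{-1/2}$, it gives $\Omega(d^2/\log d)$ for arbitrary binary questions about the value and subgradient at a point. This is the dimension dependence conjectured by Basu et al. (2023) for continuous problems, up to a logarithm. We make no claim about the exact power of $\log(1/\alpha)$.

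## 6. Conclusion

Up to logarithms, a private oracle raises the cost of high-dimensional nonsmooth convex optimization from $\alpha^{-2}$ to $\sqrt d/(\alpha\sqrt\rho)$. Reaching this rate uses many small batches for adaptivity and a few large ones for accuracy. An oracle that describes subgradients one at a time with $\Gamma$ bits multiplies the cost by the full factor $d/\Gamma$. The main remaining question is whether joint descriptions of several subgradients can reduce this factor at moderate accuracy.

---

## Appendix A. Proofs of Theorem 1 and Corollary 2

Put $\Phi=F+\operatorname{dist}(\cdot,\mathcal W)$ and let $u$ minimize $F$ on $\mathcal W$. Then $F(\hat x)\le\Phi(x_T)$, $\Phi(u)=F^*$ and $\|u\|\le1$.

Let $g_t=\nabla\ell_{i_t}(x_t)+a(x_t)$. We have $\|g_t\|\le2$, and the conditional mean of $g_t$ given the past is a subgradient of $\Phi$ at $x_t$. Note also that $s^2=\sigma^2d\ge1$.

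### A.1 An Equivalent Process

Start from the vectors $S_0,p_0,\dots,p_J$ drawn by Algorithm 1. At step $t$, perform the following operations, where the $\xi_{j,t}\sim\mathcal N(0,\sigma^2\mathbf I)$ are fresh and independent.

1. **Drift.** Set $V_t=\sum_jp_j$, $S_t=S_{t-1}+V_t$ and $x_t=\eta S_t/t$.
2. **Kick.** Replace every $p_j$ by $p_j-g_t$.
3. **Refresh.** For every $j<J$ with $2^j\mid t$, replace $p_j$ by $\xi_{j,t}$.
4. **Slow noise.** If $b\mid t$, add $\xi_{J,t}$ to $p_J$.

Write $p_j(t)$ for the value after step $t$, and put $R_j(t)=\sum_{j'\ge j}p_{j'}(t)$. We check that these tail sums obey the recursion of Algorithm 1.

Suppose that the level $\nu$ of $t$ is less than $J$. Then $B_t$ contains no multiple of $2^{\nu+1}$. During $B_t$, the momenta $p_{\nu+1},\dots,p_J$ therefore receive only kicks, and

$$
R_\nu(t)=R_{\nu+1}(t-2^\nu)-(J-\nu)\sum_{r\in B_t}g_r+\xi_{\nu,t}.
$$

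The time $t-2^\nu$ is a multiple of $2^{\nu+1}$, so the algorithm has already computed $R_{\nu+1}(t-2^\nu)$.

If $\nu=J$, then

$$
R_J(t)=R_J(t-b)-\sum_{r\in B_t}g_r+\xi_{J,t}.
$$

Both identities are line 4 of the algorithm, because the scaled oracle noise and the optimizer's noise add up to a fresh $\mathcal N(0,\sigma^2\mathbf I)$ vector. For $j<\nu$ we have $R_j(t)=R_{j+1}(t)+\xi_{j,t}$, which is line 5. Hence the two processes generate iterates with the same law.

For each $j<J$, there are $T/2^{j+1}$ batches of size $2^j$. There are also $T/b$ batches of size $b$. The cost is $(1+J/2)T$.

### A.2 Proof of Theorem 1

Apply the subgradient inequality at $x_t$ to $x_{t-1}$ with weight $t-1$, and to $u$ with weight one. This gives

$$
\mathbb E\big[t\Phi(x_t)-(t-1)\Phi(x_{t-1})-\Phi(u)\big]\le\mathbb E\langle g_t,\,tx_t-(t-1)x_{t-1}-u\rangle .
$$

The vector $tx_t-(t-1)x_{t-1}$ equals $\eta V_t$ for $t\ge2$ and $\eta(V_1+S_0)$ for $t=1$. Also, $\mathbb E\langle g_1,S_0\rangle\le2s\le2s^2$. Summing over $t$ yields

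$$
T\big(\mathbb E\Phi(x_T)-F^*\big)\le\eta\,\mathbb E\sum_t\langle g_t,V_t\rangle-\mathbb E\Big\langle\sum_tg_t,u\Big\rangle+2\eta s^2. \tag{1}
$$

To bound the first sum, we track the kinetic energy $\frac12\sum_j\|p_j\|^2$.

- A kick changes it by $-\langle g_t,V_t\rangle+\frac{J+1}2\|g_t\|^2$.
- Each of the $T/b$ additions of slow noise raises its expectation by $s^2/2$.
- The refreshes together change its expectation by

$$
Q=\frac12\sum_{\text{refreshes}}\big(s^2-\mathbb E\|p^{\mathrm{old}}\|^2\big),
$$

where $p^{\mathrm{old}}$ is the vector being replaced.

For $j<J$, the momentum $p_j$ is refreshed at time $T$, so its initial and final expected energies agree. Therefore

$$
\mathbb E\sum_t\langle g_t,V_t\rangle\le2(J+1)T+\frac{s^2}2\Big(1+\frac Tb\Big)+Q-\frac12\mathbb E\|p_J(T)\|^2. \tag{2}
$$

The momentum $p_J$ is never refreshed, so $\mathbb Ep_J(T)=-\mathbb E\sum_tg_t$. Hence

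$$
-\mathbb E\Big\langle\sum_tg_t,u\Big\rangle=\mathbb E\langle p_J(T),u\rangle\le\frac\eta2\mathbb E\|p_J(T)\|^2+\frac1{2\eta}. \tag{3}
$$

Lemma 5 below gives $Q\le s^2\log(20T^4)$. Insert (2) and (3) into (1), and use $\frac52+\log(20T^4)\le4\log(4T)$. We obtain

$$
T\big(\mathbb EF(\hat x)-F^*\big)\le\frac1{2\eta}+\eta A,\qquad A=2(J+1)T+\frac{s^2T}{2b}+4s^2\log(4T).
$$

The choice $\eta=(2A)^{-1/2}$ gives error at most $\sqrt{2A}/T$, which is the claimed bound. ∎

### A.3 Proof of Corollary 2

Let $T$ be the least power of two above

$$
C\left(\frac{\Lambda}{\alpha^2}+\frac{\Lambda^{3/2}\sqrt d}{\alpha\sqrt\rho}+\frac{\Lambda^2d}{\bar m\rho\alpha^2}\right).
$$

Let $b$ be the largest power of two not exceeding $\min\{\bar m,T\}$. Then $1/b\le2/\bar m+2/T$, and both $J+1$ and $\log(4T)$ are $O(\Lambda+\log C)$. For a large universal constant $C$, the bound in Theorem 1 is at most $\alpha$. The cost is $O(\Lambda T)$. ∎

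### A.4 Helpful Lemma for the Upper Bounds

**Lemma 5.** $Q\le s^2\log(20T^4)$.

*Proof.* Consider the state $Z=(S,p_0,\dots,p_J)$, and let $h_0=\frac d2\log(2\pi e\sigma^2)$. Initially $h(Z)=(J+2)h_0$. All second moments are finite, so no entropy below equals $+\infty$. The inequalities below show inductively that none equals $-\infty$.

*Drift* is a linear map with determinant one. It preserves $h(Z)$.

*Kick.* The index $i_t$ is independent of $Z$. Given $i_t$, the kick fixes $S$ and translates the momenta by a measurable function of $S$. By Fubini's theorem, this bijection preserves Lebesgue measure. The new state $Z'$ thus satisfies $h(Z')\ge h(Z'\mid i_t)=h(Z)$. This step needs no smoothness.

*Slow noise* adds an independent vector, which cannot decrease entropy.

*Refresh.* Write the state as $(U,p^{\mathrm{old}})$. Its entropy is at most $h(U)+h(p^{\mathrm{old}})$ before the refresh and equals $h(U)+h_0$ afterwards. Nonnegativity of the KL divergence to $\mathcal N(0,\sigma^2\mathbf I)$ gives

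$$
h(p^{\mathrm{old}})\le h_0+\frac{\mathbb E\|p^{\mathrm{old}}\|^2-s^2}{2\sigma^2}.
$$

The change in entropy is therefore at least $(s^2-\mathbb E\|p^{\mathrm{old}}\|^2)/(2\sigma^2)$.

Sum these changes over all operations. At time $T$, each of $p_0,\dots,p_{J-1}$ has entropy $h_0$. By subadditivity,

$$
Q/\sigma^2\le h(Z_T)-(J+2)h_0\le\big(h(S_T)-h_0\big)+\big(h(p_J(T))-h_0\big).
$$

Each $p_j(t)$ is a sum of at most $T+1$ Gaussian vectors of $L^2$ norm $s$ and at most $T$ vectors of norm at most $2s$. Hence $\|p_j(t)\|_{L^2}\le4Ts$. Since $J+1\le T$, it follows that $\|S_T\|_{L^2}\le5T^3s$.

Gaussians maximize entropy for a given second moment, so any random vector $Y\in\mathbb R^d$ satisfies $h(Y)-h_0\le d\log(\|Y\|_{L^2}/s)$. Thus $Q\le\sigma^2d\log(20T^4)$. ∎

## Appendix B. Proofs of Theorems 3 and 4

### B.1 The Hard Function

Let $X_1,\dots,X_K$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and define

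$$
f(x)=\max_{k\in[K]}\langle X_k,x\rangle .
$$

This function is convex and $1$-Lipschitz. The true response at $x$ is $(f(x),X_k)$, where $k$ is the smallest maximizing index. We say that this index is *returned*.

Write $X=(X_1,\dots,X_K)$ and $\bar X=\frac1K\sum_kX_k$, and let $X_{-k}$ be the list without $X_k$. Let $N$ be the optimizer's cost averaged over $X$. It suffices to bound $N$ from below, and we may assume that it is finite. Transcripts always include the optimizer's random seed.

We use the following case of Vershynin (2018, Theorem 4.6.1). With probability at least $1-2e^{-r^2}$, all singular values of a $d\times K$ matrix of independent uniform signs lie within $C(\sqrt K+r)$ of $\sqrt d$.

Taking $r=2$ gives a universal $c_0\le1/256$ with the following property. If $K\le c_0d$ and $d\ge d_0$, the event

$$
\mathcal G:\qquad\tfrac34\|\lambda\|\le\Big\|\sum_k\lambda_kX_k\Big\|\le\tfrac54\|\lambda\|\quad\text{for all }\lambda\in\mathbb R^K
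$$

has probability at least $0.9$.

Let $v=\sum_k\lambda_kX_k$ be the point of least norm in the convex hull of the $X_k$, with $\lambda$ in the simplex. By the minimax theorem, $\min_{\|x\|\le1}f(x)=-\|v\|$. On $\mathcal G$,

$$
\frac3{4\sqrt K}\le\frac34\|\lambda\|\le\|v\|\le\|\bar X\|\le\frac5{4\sqrt K}. \tag{4}
$$

In particular, $\mathbb E\|v\|\ge1/(2\sqrt K)$.

In B.2 and B.3 we take $K=\lfloor\min\{1/(16\alpha^2),c_0d\}\rfloor\ge2$. Then $\alpha\le1/(4\sqrt K)$, so every $\alpha$-accurate optimizer satisfies

$$
\mathbb Ef(\hat x)\le-\frac1{4\sqrt K}. \tag{5}
$$

### B.2 Proof of Theorem 3

Let $N_k$ be the number of times index $k$ is returned, counting repeated queries. Fix $k$ with $\mathbb EN_k\le N/K$, and put $L=64N/K$. By Markov's inequality, $\Pr(N_k>L)\le1/64$.

Let $f^-=\max_{j\ne k}\langle X_j,\cdot\rangle$. We compare two auxiliary runs.

- The *reference run* answers every query using $f^-$.
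- The *truncated run* uses $f$ until the first round whose batch would bring the count of index $k$ above $L$. In that round and all later rounds, it uses $f^-$.

Let $\Pi'$ and $\hat x'$ be the transcript and output of the truncated run, with $\hat x'=0$ if it never stops. We couple it with the true run so that $\hat x'=\hat x$ whenever $N_k\le L$.

Fix $X$ and a history. In round $t$, the channel inputs of the two auxiliary runs differ only in the $c_t$ positions where the truncated run returns $k$. By construction, $\sum_tc_t\le L$. The chain rule and group privacy bound the KL divergence from the truncated transcript to the reference transcript by

$$
\rho\,\mathbb E\sum_tc_t^2\le\rho L^2.
$$

The law of the reference transcript does not depend on $X_k$. Consequently,

$$
I(X_k;\hat x')\le I(X_k;\Pi'\mid X_{-k})\le\rho L^2 .
$$

On $\{N_k\le L\}$ we use $f(\hat x)\ge\langle X_k,\hat x'\rangle$. On its complement we use $f(\hat x)\ge-\|\bar X\|$. Lemma 6(b), the Cauchy–Schwarz inequality and $\mathbb E\|\bar X\|^2=1/K$ give

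$$
\mathbb Ef(\hat x)\ge-\sqrt{\frac{2(\rho L^2+\log2)}d}-\frac1{8\sqrt K}.
$$

Together with (5) and $K\le d/256$, this implies

$$
\rho L^2\ge\frac d{128K}-\log2\ge\frac d{256K}.
$$

Therefore $N=KL/64\ge\sqrt{Kd/\rho}\,/1024$. ∎

### B.3 Proof of Theorem 4 for Batches of Size One

We enlarge the transcript so that it identifies the returned index, while the posterior law of $X$ remains a product law. The optimizer ignores the added information.

**Revealing the index.** At a query $x$, give index $k$ the key $(\langle X_k,x\rangle,-k)$, with keys ordered lexicographically. The returned index has the largest key. Repeat the following *search step*.

1. Under the current posterior, choose a median $\tau$ of the largest key, so that $\Pr(\max>\tau)\le\frac12\le\Pr(\max\ge\tau)$.
2. For every $k$, append to the transcript whether its key is above, equal to, or below $\tau$.
3. Stop if exactly one key is above $\tau$, or if the largest key equals $\tau$.

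When the search stops, the transcript determines the returned index $k$. We then append the oracle's message.

The likelihood of a search outcome is a product of functions of the individual $X_j$. Once $k$ is known, the likelihood of the message depends only on $X_k$. By induction, the posterior is always a product law.

**Information in the transcript.** In a search step, let $q_k$ be the posterior probability that key $k$ is above $\tau$. By independence, $\prod_k(1-q_k)\ge\frac12$. Hence $\sum_kq_k\le\log2$, and

$$
\Pr(\text{exactly one key is above }\tau)\ge\frac12\sum_kq_k\ge\frac12\Pr(\max>\tau).
$$

Each step therefore stops the search with conditional probability at least $\frac12\Pr(\max\ge\tau)\ge\frac14$. A search takes at most four steps in expectation.

Only the index named in $\tau$ can have a key equal to $\tau$. By Lemma 7, the outcome of a step has conditional entropy at most $\log(eK)+\log2$. Each oracle message carries conditional information at most $\Gamma$.

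For the full enlarged transcript $\Pi$, the chain rule gives

$$
I(X;\Pi)\le N\big(\Gamma+4\log(2eK)\big). \tag{6}
$$

**Information needed.** Let $M_k=\mathbb E[X_k\mid\Pi]$. For $j\ne k$, conditional independence gives

$$
\mathbb E\langle M_j,M_k\rangle=\mathbb E\langle X_j,X_k\rangle=0 .
$$

KL divergence is additive over product laws. Lemma 6(a) thus yields

$$
\mathbb E\Big\|\sum_kM_k\Big\|^2=\sum_k\mathbb E\|M_k\|^2\le\frac2d\,I(X;\Pi).
$$

The output is a function of $\Pi$ and lies in the unit ball. Hence

$$
\mathbb Ef(\hat x)\ge\mathbb E\langle\bar X,\hat x\rangle=\frac1K\mathbb E\Big\langle\sum_kM_k,\hat x\Big\rangle\ge-\frac1K\sqrt{\frac{2I(X;\Pi)}d}.
$$

By (5), $I(X;\Pi)\ge dK/32$. Combining this with (6) proves

$$
N\ge\frac{dK}{32\,(\Gamma+4\log(2eK))}.\qquad∎
$$

### B.4 Proof of Theorem 4 for Arbitrary Batches

Now take $K=\lfloor\min\{(1920\alpha)^{-2/3},c_0d\}\rfloor\ge2$. Let $\Pi$ be the ordinary transcript and put $I_k=I(X_k;\Pi\mid X_{-k})$.

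**Information in the transcript.** Condition on a history that leads to a round with batch size $m$ and message $Y$. Let $E_k$ indicate that index $k$ is returned in this batch, and let $q_k=\Pr(E_k=1)$. Then $\sum_kq_k\le m$.

Given $X_{-k}$ and $E_k=0$, the channel input is determined. Given $X_{-k}$ and $E_k=1$, the message carries information at most $\Gamma$. Thus

$$
I(X_k;Y\mid X_{-k})\le H(E_k)+\Gamma q_k .
$$

Sum over $k$ using Lemma 7, and then over rounds using the chain rule. This gives

$$
\sum_kI_k\le N\big(\Gamma+\log(eK)\big). \tag{7}
$$

**Information needed.** Let $\Delta=f(\hat x)+\|v\|\ge0$ be the optimization error. Since $\mathbb E\Delta\le\alpha\le K^{-3/2}/1920$, Markov's inequality shows that

$$
\mathcal H=\mathcal G\cap\{\Delta\le K^{-3/2}/192\}
$$

has probability at least $0.8$.

Put $e=v+\|v\|\hat x$. On $\mathcal H$, the inequality $f(\hat x)\ge\langle v,\hat x\rangle$ and (4) give

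$$
\|e\|^2\le2\|v\|\big(\|v\|+\langle v,\hat x\rangle\big)\le2\|v\|\Delta\le\frac1{64K^2}.
$$

Call $k$ *heavy* if $\lambda_k\ge1/(2K)$. Heavy indices have total weight at least $\frac12$. On $\mathcal G$, (4) gives $\|\lambda\|\le5/(3\sqrt K)$. By Cauchy–Schwarz, there are then at least $0.09K$ heavy indices.

Let $P_k$ be the projection onto the orthogonal complement of the span of $X_{-k}$. Let $w_k$ be the unit vector in the direction $-P_k\hat x$, or zero if $P_k\hat x=0$. The vector $w_k$ is a function of $(\Pi,X_{-k})$, so $I(X_k;w_k)\le I_k$. Moreover,

$$
-\|v\|P_k\hat x=\lambda_kP_kX_k-P_ke .
$$

On $\mathcal G$ we have $\|P_kX_k\|\ge\frac34$. So for heavy $k$ on $\mathcal H$,

$$
\|P_ke\|\le\frac1{8K}\le\frac13\lambda_k\|P_kX_k\|.
$$

It follows that

$$
\langle w_k,X_k\rangle=\langle w_k,P_kX_k\rangle\ge\frac{1-1/3}{1+1/3}\|P_kX_k\|\ge\frac38 .
$$

Lemma 6(b) and Jensen's inequality now give

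$$
0.8\cdot0.09\cdot\frac38\le\frac1K\sum_k\mathbb E|\langle w_k,X_k\rangle|\le\sqrt{\frac2d\Big(\frac1K\sum_kI_k+\log2\Big)} .
$$

For $d\ge d_0$, this forces $\sum_kI_k=\Omega(dK)$. The claim follows from (7). ∎

### B.5 Helpful Lemmas for the Lower Bounds

Both lemmas are standard. For Lemma 6(b), compare Russo and Zou (2016).

**Lemma 6.** *Let $\pi$ be the uniform law on $\{\pm d^{-1/2}\}^d$.*

*(a) Every law $\mu$ on this set has a mean $m$ with $\|m\|^2\le\frac2d\operatorname{KL}(\mu\|\pi)$.*

*(b) If $U\sim\pi$ and $w$ is a random vector with $\|w\|\le1$, then*

$$
\mathbb E|\langle U,w\rangle|\le\sqrt{2(I(U;w)+\log2)/d}.
$$

*Proof.* For fixed $y$, Hoeffding's lemma gives $\log\mathbb E_\pi e^{\langle U,y\rangle}\le\|y\|^2/(2d)$.

The Donsker–Varadhan inequality then gives $\langle m,y\rangle\le\operatorname{KL}(\mu\|\pi)+\|y\|^2/(2d)$. Taking $y=dm$ proves (a).

For (b), apply the same inequality to the joint law of $(U,w)$ against the product of its marginals. Using $e^{|z|}\le e^z+e^{-z}$, we get for every $\theta>0$

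$$
\theta\,\mathbb E|\langle U,w\rangle|\le I(U;w)+\log2+\frac{\theta^2}{2d}.
$$

Optimizing over $\theta$ proves (b). ∎

**Lemma 7.** *Let $h_2$ be the binary entropy. If $q_1,\dots,q_K\in[0,1]$ have sum at most $m$, where $m\ge1$, then $\sum_kh_2(q_k)\le m\log(eK)$.*

*Proof.* We have $h_2(q)\le q\log(e/q)$, and the right side is concave and increasing on $[0,1]$. With $m'=\min\{m,K\}$, Jensen's inequality bounds the sum by $m'\log(eK/m')\le m\log(eK)$. ∎

## References

- J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: Can adaptive processing of gradients help? NeurIPS, 2021.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- A. Basu, H. Jiang, P. Kerger, M. Molinaro. Information complexity of mixed-integer convex optimization. IPCO, 2023; full version in Mathematical Programming.
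- A. Basu, P. Kerger, M. Molinaro. Tight lower bounds for the bit and inner product oracle for constrained convex optimization. Preprint, 2025.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.
- M. Ceriotti, G. Bussi, M. Parrinello. Langevin equation with colored noise for constant-temperature molecular dynamics simulations. Physical Review Letters, 2009.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
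- S. Duane, A. Kennedy, B. Pendleton, D. Roweth. Hybrid Monte Carlo. Physics Letters B, 1987.
- J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
- P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
- P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. Preprint, 2026.
- J. Kulkarni, Y. T. Lee, D. Liu. Private non-smooth ERM and SCO in subquadratic steps. NeurIPS, 2021.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
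- P. Mayekar, H. Tyagi. RATQ: A universal fixed-length quantizer for stochastic optimization. AISTATS, 2020.
- M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Yu. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. JOTA, 2015.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Zhang et al. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. Preprint, 2026.
- Q. Zhang, H. Tran, A. Cutkosky. Differentially private online-to-batch for smooth losses. NeurIPS, 2022.
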